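# Generalised Entropies and Lossless Recodings of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines how the asymptotic complexities of a stationary ergodic source can change when the source is recoded without loss of information. The complexities for all loss functions are averages of generalised entropies with respect to one measure, the law of the conditional distribution of the next outcome. We prove that every aperiodic source can be recoded so that this law becomes any prescribed law with the right mean Shannon entropy, point masses excepted. All complexities are thus prescribed exactly and simultaneously, and the original source can be restored on-line with no delay. The infimum of the fraction of symbols that must be altered equals the largest increase in complexity over games with unit range of losses. The result is a common strengthening of Krieger's generator theorem and the full-entropy case of Sinai's factor theorem.

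## 1 Introduction

A learner reads outcomes from a finite alphabet $\Omega$ and must commit to a prediction before each of them is revealed. Predictions are scored by a loss function. The least loss per outcome that can be secured on a set of sequences is the asymptotic complexity of the set. Each loss function has its own complexity.

Kalnishkan, Vyugin, and Vovk [KVV14], generalising [FL05], found the relations between these numbers for weakly mixable games. As the set of sequences varies, the tuples of complexities fill a closure of the *entropy hull*, the convex hull of the tuples of generalised entropies. Each point is reached by a language built for the purpose.

That result does not say whether the position of a language in the hull reflects the data or only the way they are written down. We therefore ask the following question. Fix a stationary ergodic source and allow it to be rewritten by any invertible time-invariant rule. Which complexities can the rewritten source have, and how many symbols must be changed to obtain them?

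The logarithmic complexity cannot change, because it is the entropy rate. We show that, apart from one degenerate case, there is no other restriction, even when all loss functions are considered at once and the original must be recoverable on-line. A single source thus sweeps out a whole slice of the entropy hull. The price of a recoding is also governed by generalised entropies. If changing one outcome changes the loss by at most one, the fraction of altered symbols is at least the increase in complexity. We prove that the best of these lower bounds is tight.

The closest earlier results belong to ergodic theory. Krieger's theorem [Kri70] prescribes the alphabet of a recoding, and [GK76] prescribes its finite-dimensional marginals. Marginals give only upper bounds on complexities, because the learner may use the whole past. Sinai's theorem [Sin64, OW75] prescribes the conditional distribution given the whole past, but this distribution is constant and the coding need not be invertible. Ornstein's theorem [Orn70] gives invertibility for Bernoulli systems only. In [Kal12] the forecast is made to depend on the past in a regular way, over a countable alphabet and with no control of its law. By [OW07] every finitely observable isomorphism invariant is a function of entropy; this does not tell us which values a non-invariant quantity can take. The effect of reordering the data on prediction loss is bounded in [CMW07].

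The proof uses the category method of Burton and Rothstein (see [BKS00]). We also borrow the backward block encoding of [GHN06], the interval algorithm of [HH97], the feedback scheme of [Hor63], and a duality from [GRST17].

Section 2 fixes the terminology and Section 3 connects sources with asymptotic complexities of languages. The main theorem is stated and illustrated in Section 4 and proved in Section 5. Section 6 applies it to predictability and to innovations.

## 2 Preliminaries

Logarithms are natural. The letter $H$ without a subscript denotes Shannon entropy. The simplex of distributions on $\Omega$ is $\mathbb P(\Omega)$, and $\|v\|=\frac12\sum_\omega|v(\omega)|$. In this notation Pinsker's inequality reads $\mathrm{KL}(p\,\|\,q)\ge2\|p-q\|^2$.

### 2.1 Games and Entropies

We follow [KVV14]. A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ has a compact prediction space $\Gamma$ and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$, and predictions with finite losses are dense in $\Gamma$. Its *generalised entropy*
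$$H_{\mathfrak G}(p)=\min_{\gamma\in\Gamma}\sum_\omega p(\omega)\lambda(\omega,\gamma)$$
is concave and continuous on $\mathbb P(\Omega)$ ([KVV14], Proposition 10). We never assume mixability.

Call a game *normalised* if $\lambda$ is finite and $|\lambda(\omega,\gamma)-\lambda(\omega',\gamma)|\le1$ for all $\omega,\omega',\gamma$. Then
$$|H_{\mathfrak G}(p)-H_{\mathfrak G}(q)|\le\|p-q\|.\tag{1}$$

### 2.2 Sources and Recodings

A *source* is a stationary ergodic process $X=(X_t)_{t\in\mathbb Z}$ over a finite alphabet. We write $h(X)$ for its entropy rate and $X_{<t}$, $X_{\le t}$ for its pasts. A source is *aperiodic* if it is not concentrated on a periodic orbit. This is automatic if $h(X)>0$.

A process $Y$ is a *factor* of $X$ if $Y_t=\varphi((X_{t+i})_{i\in\mathbb Z})$ for a measurable $\varphi$. A source $Y$ is a *recoding* of $X$ if each is a factor of the other; then $h(Y)=h(X)$. A recoding is *on-line decodable* if $X_t$ is a function of $Y_{\le t}$. All such statements are understood almost surely.

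Besides the ergodic and Shannon–McMillan–Breiman theorems, we need three standard facts (see [Gla03, Shi96]).

- *Pinsker's formula.* For jointly stationary finite-valued $Y$ and $S$ we have $h(Y,S)=h(S)+H(Y_0\mid Y_{<0},S)$, where the condition includes the whole of $S$.
- *The strong Rokhlin lemma.* For an aperiodic source, an integer $m$, and $\delta>0$ there is an event in $\sigma(X)$, independent of $X_0\ldots X_{m-1}$, whose first $m$ shifts are disjoint and have total probability above $1-\delta$.
- *Products.* An ergodic process remains ergodic when an independent i.i.d. process is adjoined. The same is true, for all but countably many $\theta$, of an independent rotation $U_t=U_0+t\theta \bmod 1$ with uniform $U_0$.

### 2.3 Profiles and Their Order

A *profile* is a probability measure on $\mathbb P(\Omega)$. The profile $\nu_Y$ of a source $Y$ over $\Omega$ is the law of its *forecast*
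$$P^Y_t=\Pr(Y_t=\cdot\mid Y_{<t}).$$
Measures of this kind go back to [Bla57]. Clearly, $h(Y)=\int H\,d\nu_Y$.

Write $\mu\preceq\nu$ if $\int f\,d\mu\ge\int f\,d\nu$ for all continuous concave $f$. The profiles $\mu\preceq\nu$ form a convex set. By Jensen's inequality, replacing a random point of the simplex by its conditional expectation moves its law down in this order.

Conversely, by Strassen's theorem [Str65], if $\mu\preceq\nu$, then there is a probability kernel $\kappa$ taking $\mu$ to $\nu$ such that $\int q\,\kappa(p,dq)=p$ for $\mu$-almost all $p$. Since $H$ is strictly concave,
$$\mu\preceq\nu\ \text{ and }\ \int H\,d\mu\le\int H\,d\nu\quad\Longrightarrow\quad\mu=\nu.\tag{2}$$

The transport distance $\mathrm W(\mu,\nu)$ is the minimum of $\mathbf E\|P-Q\|$ over couplings of $P\sim\mu$ and $Q\sim\nu$.

## 3 Asymptotic Complexities of Sources

Four complexities of a language $L\subseteq\Omega^\infty$ are defined in [KVV14]. The largest and the smallest are
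$$\overline{\mathrm{AC}}(L)=\inf_{\mathfrak A}\limsup_{n}\max_{\boldsymbol x\in L}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)}n,\qquad
\underline{\underline{\mathrm{AC}}}(L)=\inf_{\mathfrak A}\sup_{\boldsymbol x\in L}\liminf_{n}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)}n,$$
where $\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)$ is the loss of a strategy $\mathfrak A:\Omega^*\to\Gamma$ on the first $n$ outcomes.

Call a Borel language $L$ *typical* for a source $Y$ if $\Pr(Y_1Y_2\ldots\in L)>0$ and the frequency of each word converges to its probability uniformly on $L$. By the ergodic theorem and Egorov's theorem there are typical languages of probability arbitrarily close to one. Put
$$\mathrm{AC}_{\mathfrak G}(Y)=\int H_{\mathfrak G}\,d\nu_Y .$$
The following proposition justifies the notation. It is a version of known results [Alg94, GN12].

**Proposition 1.** *If $L$ is typical for $Y$, then in every game $\mathfrak G$ all four complexities of $L$ equal $\mathrm{AC}_{\mathfrak G}(Y)$. If $\mathfrak G$ is (polynomial-time) computable, the same holds for the effective (polynomial-time) complexities.*

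*Proof.* Let $c=\mathrm{AC}_{\mathfrak G}(Y)$ and $\varepsilon>0$. Lemma 57 of [KVV14] gives a finite set $\Gamma'$ of predictions with finite losses such that any prediction can be replaced by one from $\Gamma'$ at an extra loss of at most $\varepsilon$ on each outcome. Its points can be taken (polynomial-time) computable if the game is.

By martingale convergence, $\mathbf EH_{\mathfrak G}(\Pr(Y_0=\cdot\mid Y_{-k}\ldots Y_{-1}))\le c+\varepsilon$ for some $k$. Use the best prediction from $\Gamma'$ given the last $k$ outcomes. Up to a vanishing term, the loss per outcome is a linear function of word frequencies. Hence $\overline{\mathrm{AC}}(L)\le c+2\varepsilon$.

Now take any strategy with values in $\Gamma'$. Its loss on step $t$ is bounded and has conditional expectation at least $H_{\mathfrak G}(P^Y_t)$ given $Y_{<t}$. By the strong law for martingale differences and the ergodic theorem, the lower limit of its loss per outcome is at least $c$ almost surely, and so on some element of $L$. Hence $\underline{\underline{\mathrm{AC}}}(L)\ge c-\varepsilon$. □

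**Remark 2.** The complexities in all games determine the profile. Indeed, up to a constant every minimum of finitely many affine functions is a generalised entropy, and differences of such minima are dense among continuous functions on the simplex.

## 4 The Main Result and Discussion

### 4.1 The Main Theorem

**Theorem 3.** *Let $X$ be an aperiodic source over any finite alphabet. Let $\nu$ be a profile on $\mathbb P(\Omega)$ that is not a point mass and satisfies*
$$\int H\,d\nu=h(X).\tag{3}$$

1. *There is an on-line decodable recoding $Y$ of $X$ over $\Omega$ with $\nu_Y=\nu$. Thus $\mathrm{AC}_{\mathfrak G}(Y)=\int H_{\mathfrak G}\,d\nu$ for every game $\mathfrak G$.*

2. *If the alphabet of $X$ is $\Omega$, then*
$$\inf_Y\Pr(Y_0\ne X_0)=\sup_{\mathfrak G}\left(\int H_{\mathfrak G}\,d\nu-\mathrm{AC}_{\mathfrak G}(X)\right),\tag{4}$$
*where $Y$ ranges over the recodings from Part 1 and $\mathfrak G$ over normalised games.*

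None of the hypotheses can be dropped. Equality (3) holds for the profile of every recoding. A source whose profile is a point mass is i.i.d., so only Bernoulli systems can have such recodings. Recodings of a periodic source have profiles with rational weights.

Nor can the encoder be made on-line as well. If $X_{\le t}$ and $Y_{\le t}$ determine each other, then so do $X_t$ and $Y_t$ given the common past. The two forecasts then have the same non-zero coordinates up to order.

**Corollary 4.** *Let $\mathcal H$ be the convex hull of the points $(H(p),H_{\mathfrak G_1}(p),\ldots,H_{\mathfrak G_K}(p))$, $p\in\mathbb P(\Omega)$, and let $X$ be an aperiodic source. For every recoding $Y$ of $X$ over $\Omega$, the tuple*
$$(h(Y),\mathrm{AC}_{\mathfrak G_1}(Y),\ldots,\mathrm{AC}_{\mathfrak G_K}(Y))$$
*lies in the slice of $\mathcal H$ with first coordinate $h(X)$. Every point of the slice that is not an extreme point of $\mathcal H$ is attained by an on-line decodable recoding. If all $H_{\mathfrak G_k}$ are invariant under permutations of $\Omega$ and $h(X)<\ln|\Omega|$, the whole slice is attained.*

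*Proof.* The set $\mathcal H$ consists of the integrals of the tuple of entropies with respect to profiles. A non-extreme point is the integral with respect to a mixture of two different profiles, and this mixture is not a point mass. In the symmetric case, average a representing profile over all permutations. The result can be a point mass only at the uniform distribution, which is excluded. □

### 4.2 Binary Examples

Identify a distribution on $\{0,1\}$ with the probability of 1. Take $p\in(0,1/2)$ and let $d$ be its entropy in bits. The profiles
$$\nu_1=\tfrac12(\delta_p+\delta_{1-p}),\qquad \nu_2=\tfrac{1-d}2(\delta_0+\delta_1)+d\,\delta_{1/2}$$
have the same mean Shannon entropy. Their absolute-loss complexities are $p$ and $d/2$, the extreme values for this entropy.

Section 5.5 shows that the value of (4) is also the infimum of $\mathrm W(\nu_X,\mu)$ over $\mu\preceq\nu$. Hence passing from $\nu_1$ to $\nu_2$ costs $d/2-p$. The absolute-loss game gives the lower bound, and $\mu=\frac12(\delta_{d/2}+\delta_{1-d/2})$ gives the upper bound.

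Passing from $\nu_2$ to $\nu_1$ costs $(1-d)p$. The lower bound comes from the game in which one may guess the outcome or abstain at the price $p$; its entropy is $\min(q,1-q,p)$. The upper bound comes from $\mu=(1-d)\nu_1+d\,\delta_{1/2}$.

For $d=1/2$ we have $p\approx0.11$. On any source with the profile $\nu_2$ the best predictor errs 25% of the time. Altering about 5.5% of the symbols brings this down to about 11%, and the original remains recoverable without delay.

## 5 Proof of the Main Theorem

Fix $X$ and $\nu$ as in the theorem. Let $A$ be the alphabet of $X$, let $h=h(X)$, and let $\bar p$ be the barycentre of $\nu$.

Section 5.1 introduces a space of randomised codings. In Sections 5.2 and 5.3 we show that its generic element has a deterministic encoder, and in Section 5.4 that it has an on-line decoder. Section 5.5 proves (4).

### 5.1 Admissible Pairs

Consider ergodic processes $Z=(X,Y)$ over $A\times\Omega$ whose first component has the given law. Identify them with their laws, and say that they converge if the probabilities of all words do. Put
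$$R_t=\Pr(Y_t=\cdot\mid Z_{<t}).$$
Call $Z$ *admissible* if the law of $R_0$ is $\preceq\nu$. Informally, $Y$ is at least as hard to predict as $\nu$ demands, in every game, even for a learner who also sees the past of $X$. Let $\mathcal J$ be the set of admissible pairs.

By Jensen's inequality, an ergodic pair is admissible provided that
$$\text{the law of }\Pr(Y_0=\cdot\mid\mathcal F)\text{ is }\preceq\nu\text{ for some }\sigma\text{-algebra }\mathcal F\supseteq\sigma(Z_{<0}).\tag{5}$$

**Lemma 5.** *The space $\mathcal J$ is non-empty and completely metrisable.*

*Proof.* It contains the pair in which $Y$ is i.i.d. with distribution $\bar p$ and independent of $X$. For a continuous concave $f$ we have
$$\mathbf Ef(R_0)=\inf_k\mathbf Ef\big(\Pr(Y_0=\cdot\mid Z_{-k}\ldots Z_{-1})\big).$$
Each term on the right is continuous in the law of $Z$, so the condition $\mathbf Ef(R_0)\ge\int f\,d\nu$ is closed. Ergodic laws form a $G_\delta$ set in the compact metrisable space of stationary laws. Hence $\mathcal J$ is a $G_\delta$ set in that space. □

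**Lemma 6.** *If $Z\in\mathcal J$ and $Y$ is a factor of $X$, then $R_0$ has law $\nu$ and $X_t$ is a function of $Z_{<t}$ and $Y_t$.*

*Proof.* We have $h=h(Z)=\mathbf EH(R_0)+H(X_0\mid Z_{<0},Y_0)$. The first term is at least $h$ by admissibility and (3). So it equals $h$ and the second term vanishes. Now apply (2). □

Let $\mathcal E_\varepsilon\subseteq\mathcal J$ consist of the pairs for which $Y_0$ can be guessed from $X$ with error probability less than $\varepsilon$. Let $\mathcal D_\varepsilon\subseteq\mathcal J$ consist of those for which $X_0$ can be so guessed from $Y_{\le0}$. Both sets are open, because a guess can be approximated by one depending on finitely many coordinates.

**Proposition 7.** *Every $\mathcal E_\varepsilon$ is dense in $\mathcal J$.*

**Proposition 8.** *Every $\mathcal D_\varepsilon$ is dense in $\mathcal J$.*

These propositions give Part 1 of the theorem in a stronger form.

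**Corollary 9.** *The pairs $(X,Y)$, where $Y$ is an on-line decodable recoding with profile $\nu$, are dense in $\mathcal J$.*

*Proof.* By Baire's theorem, $\bigcap_k(\mathcal E_{1/k}\cap\mathcal D_{1/k})$ is dense. For a pair from this set, $Y$ is a factor of $X$ and $X_t$ is a function of $Y_{\le t}$. Thus $Z_{<0}$ and $Y_{<0}$ determine each other, and $P^Y_0=R_0$ has law $\nu$ by Lemma 6. □

We will use the following observation without comment. If $X,Y,\widetilde Y$ are jointly stationary, the probabilities of a word of length $m$ under $(X,Y)$ and $(X,\widetilde Y)$ differ by at most $m\Pr(Y_0\ne\widetilde Y_0)$.

The next lemma repairs a pair that is not admissible.

**Lemma 10.** *Let $Y'$ be a factor of $X$ over $\Omega$. Let $\mathcal F_t\subseteq\sigma(X)$ be increasing $\sigma$-algebras, each the shift of the previous one, such that $X_t$ and $Y'_t$ are $\mathcal F_{t+1}$-measurable. Let $\mu'$ be the law of $R'_t=\Pr(Y'_t=\cdot\mid\mathcal F_t)$. Then for every $\mu\preceq\nu$ there is $\widetilde Y$, jointly stationary with $X$, such that $(X,\widetilde Y)\in\mathcal J$ and*
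$$\Pr(\widetilde Y_0\ne Y'_0)=\mathrm W(\mu',\mu).$$

*Proof.* Adjoin independent uniform random variables $\xi_t,\xi'_t$. Using $\xi_t$, draw $Q_t$ given $R'_t$ according to an optimal coupling of $\mu'$ and $\mu$. Using $\xi'_t$, draw $\widetilde Y_t$ given $Y'_t$ according to a maximal coupling of the distributions $R'_t$ and $Q_t$. The letters differ with probability $\mathbf E\|R'_0-Q_0\|=\mathrm W(\mu',\mu)$.

The new pair is ergodic. The $\sigma$-algebra generated by $\mathcal F_0$, $\xi_{\le0}$, and $\xi'_{<0}$ contains its past, and given this $\sigma$-algebra $\widetilde Y_0$ has distribution $Q_0$. So (5) holds. □

### 5.2 Anticipation Lemma

Suppose that forecasts $Q_t$, code letters $Y_t$, and source letters $X_t$ are generated in turn by a random mechanism. We want the forecasts and the source letters to be computed from the code letters alone. An encoder that sees the future can arrange this. On each block it has many codewords to choose from, and it uses the choice to announce the deterministic rule for the next block. This device comes from [GHN06].

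**Lemma 11.** *Let $V=(Q,Y,X)$ be an ergodic process over a finite alphabet such that $H(Y_0\mid V_{<0},Q_0)\ge h$. For every neighbourhood of the law of $V$ and every $\eta>0$ there are finite-valued factors $Q',Y',S$ of $X$ such that*

1. *the law of $(Q',Y',X)$ lies in the neighbourhood;*
2. *$H(S_0)<\eta$;*
3. *$Q'_t$ is a function of $S$ and $Y'_{<t}$, and $X_t$ is a function of $S$ and $Y'_{\le t}$.*

*Proof.* Put
$$c=H(Q_0\mid V_{<0})+H(X_0\mid V_{<0},Q_0,Y_0).$$
By the chain rule, $h(V)\ge c+h$. We may assume that the neighbourhood constrains only the probabilities of words of some length $m$. Take a small $\delta>0$ and then a large $N$.

*Machines.* A *machine* is a rule that, for $t=1,\ldots,N$, outputs $q_t$ as a function of $y_1\ldots y_{t-1}$ and $x_t$ as a function of $y_1\ldots y_t$. It *produces* each word $w=(q_t,y_t,x_t)_{t\le N}$ obtained in this way.

Choose $k$ so that replacing $V_{<0}$ by its last $k$ letters increases $c$ by less than $\delta$. Build a random machine, going through the strings $y_1\ldots y_t$ in order of length. Draw each $q_t$ from the conditional distribution, under the law of $V$, given the previous $k$ triples on its branch. Draw each $x_t$ given those triples, $q_t$, and $y_t$. Use uniform distributions if $t\le k$ or the condition has probability zero.

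The probability $\rho(w)$ that the random machine produces $w$ is the product of the corresponding conditional probabilities. By the ergodic theorem, the word $w=V_1\ldots V_N$ satisfies
$$\rho(w)\ge e^{-N(c+\delta)}\tag{6}$$
with probability tending to one.

Take $M=\lceil e^{N(c+2\delta)}\rceil$ independent random machines. A word satisfying (6) is missed by all of them with probability at most $\exp(-e^{N\delta})$. There are only exponentially many words. So for large $N$ we can fix $M$ machines that together produce every word satisfying (6).

*Room for an announcement.* Let $T$ be the set of words $w$ that satisfy (6), have frequencies of subwords of length $m$ within $\delta$ of their probabilities, and satisfy
$$\Pr(V_1\ldots V_N=w\mid X_1\ldots X_N=x)\le e^{-N(c-\delta)},$$
where $x$ is the source component of $w$. Since $h(V)-h\ge c$, the Shannon–McMillan–Breiman theorem shows that the probability of $T$ tends to one.

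Call $x\in A^N$ *good* if the conditional probability of $T$ given $x$ is at least $1/2$. For large $N$ good words have total probability above $1-\delta$. If $x$ is good, the set $T_x$ of words in $T$ with source component $x$ has at least $\frac12e^{N(c-\delta)}$ elements. Put $D=\lceil e^{4N\delta}\rceil$. For large $N$ we can then fix injections
$$\Phi_x:\{1,\ldots,M\}\to T_x\times\{1,\ldots,D\}.$$

*Encoding.* Take a large $K$ and apply the strong Rokhlin lemma with height $KN$. It marks, as a function of $X$, disjoint time intervals of length $KN$, which we call columns. Cut each column into $K$ blocks. The blocks on which $X$ is good cover time 0 with probability at least $1-2\delta$.

Let $x^1,\ldots,x^r$ be the words on the good blocks of a column. Put $m_{r+1}=1$, and for $i=r,\ldots,1$ let
$$(w^i,d_i)=\Phi_{x^i}(m_{i+1}),$$
and let $m_i$ be the number of the first machine producing $w^i$. On the $i$th good block, $Q'$ and $Y'$ are the corresponding components of $w^i$. Outside good blocks they take fixed values.

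The process $S$ has three components. The first records $m_1$ at the start of each column. The second records $d_i$ at the start of each good block. The third records $X_t$ at all times outside good blocks. Otherwise they are blank.

*Verification.* Word frequencies of $(Q',Y',X)$ differ from those of $V$ by $O(\delta+m/N)$, which gives Part 1. The three components of $S_0$ are non-blank with probabilities at most $1/(KN)$, $1/N$, and $2\delta$. With $h_2$ denoting binary entropy,
$$H(S_0)\le h_2\!\left(\tfrac1{KN}\right)+\frac{\ln M}{KN}+h_2\!\left(\tfrac1N\right)+\frac{\ln D}N+h_2(2\delta)+2\delta\ln|A|.$$
This is below $\eta$ for small $\delta$ and large $N$ and $K$.

Finally, $S$ reveals the columns, the good blocks, $m_1$, and the letters of $X$ outside good blocks. If $m_i$ is known, then machine $m_i$ computes $Q'_t$ and $X_t$ on the $i$th good block as Part 3 requires. At the end of the block $w^i$, $x^i$, and $d_i$ are known, and they determine $m_{i+1}$. □

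### 5.3 Constructing the Encoder

*Proof of Proposition 7.* Take $Z=(X,Y)\in\mathcal J$ and $\delta>0$.

We first supply $Y$ with forecasts of law $\nu$. Let $\kappa$ be the kernel from Strassen's theorem taking the law of $R_0$ to $\nu$. Given $Z$, draw the points $Q_t$ independently from the distributions
$$\frac{q(Y_t)}{R_t(Y_t)}\,\kappa(R_t,dq).$$
The sequence $Q_{<0}$ depends only on $Z_{<0}$ and independent randomness. Hence, given $Z_{<0}$ and $Q_{<0}$, the pair $(Q_0,Y_0)$ has distribution $\kappa(R_0,dq)\,q(y)$. It follows that $Q_0\sim\nu$ and
$$\Pr(Y_0=\cdot\mid Z_{<0},Q_{\le0})=Q_0.$$

Round each $q\in\mathbb P(\Omega)$ to a strictly positive distribution $\hat q$ from a finite set, so that $\hat q\ge e^{-\delta}q$ in every coordinate. To do this, mix $q$ with the uniform distribution and pass to a fine grid. Note that $\|\hat q-q\|\le\delta$. The process $V=(\hat Q,Y,X)$ is ergodic, and
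$$H(Y_0\mid V_{<0},\hat Q_0)\ge\mathbf EH(Q_0)=h,\qquad \mathbf E[-\ln\hat Q_0(Y_0)]\le h+\delta.$$

Apply Lemma 11 with $\eta=\delta$. We can make $(X,Y')$ as close to $Z$ as we wish, keep the law of $Q'_0$ within transport distance $2\delta$ of $\nu$, and ensure that
$$\mathbf E[-\ln Q'_0(Y'_0)]\le h+2\delta.$$

Let $\mathcal F_t=\sigma(S,Y'_{<t})$ and $R'_t=\Pr(Y'_t=\cdot\mid\mathcal F_t)$. The processes $(Y',S)$ and $X$ determine each other, so Pinsker's formula gives $\mathbf EH(R'_0)=h-h(S)\ge h-\delta$. Since $Q'_0$ is $\mathcal F_0$-measurable,
$$\mathbf E\,\mathrm{KL}(R'_0\,\|\,Q'_0)=\mathbf E[-\ln Q'_0(Y'_0)]-\mathbf EH(R'_0)\le3\delta.$$
By Pinsker's inequality, the law of $R'_0$ is within $\sqrt{2\delta}+2\delta$ of $\nu$.

The letter $X_t$ is $\mathcal F_{t+1}$-measurable, so Lemma 10 applies with $\mu=\nu$. It gives an admissible pair $(X,\widetilde Y)$ with $\Pr(\widetilde Y_0\ne Y'_0)\le\sqrt{2\delta}+2\delta$. For small $\delta$ this pair is arbitrarily close to $Z$. It lies in $\mathcal E_\varepsilon$ because $Y'_0$ is a function of $X$. □

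### 5.4 Constructing the Decoder

We now prove Proposition 8. By Proposition 7 and Baire's theorem, the pairs in which $Y$ is a factor of $X$ are dense in $\mathcal J$. Fix such a pair $Z$ and $\zeta>0$. It suffices to construct $\widetilde Y$, jointly stationary with $Z$, such that

- $(X,\widetilde Y)$ is admissible;
- $\Pr(\widetilde Y_0\ne Y_0)\le2\zeta$;
- $X_0$ can be guessed from $\widetilde Y_{\le0}$ with error probability at most $4\zeta$.

By Lemma 6, a decoder that knows the past of $Z$ can follow $X$ by reading $Y$. The difficulty is to tell it that past. We will compress short stretches of $Y$ and use the freed positions to send signals.

This is where we need $\nu$ not to be a point mass, and we use it in two ways. First, $H(\bar p)>h$ by strict concavity. Fix $\alpha\in(0,1)$ and $\sigma>0$ such that $\alpha H(\bar p)>h+2\sigma$.

Secondly, we can split $\nu$ into two parts of equal mass at a median of a non-constant coordinate. Their barycentres are $\bar p\pm v$ with $v\ne0$. Any profile $\mu$ on the segment between these points that has barycentre $\bar p$ satisfies
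$$\mu\preceq\tfrac12(\delta_{\bar p-v}+\delta_{\bar p+v})\preceq\nu.\tag{7}$$

#### 5.4.1 Building Blocks

For a time interval $B$, write $Y_B$ for the word on $B$ and $Z_{<B}$ for the past of $Z$ before $B$.

**Lemma 12.** *Let $B$ have length $s$ and put $s'=\lceil\alpha s\rceil$. From $Z_{<B}$, $Y_B$, and an independent uniform variable one can compute a word $C\in\Omega^{s'}$ such that*

1. *given $Z_{<B}$, the letters of $C$ are i.i.d. with distribution $\bar p$;*
2. *$H(Y_B\mid Z_{<B},C)\le s\,\beta(s)$, where $\beta(s)\to0$ as $s\to\infty$.*

*Proof.* We use the interval algorithm [HH97]. Divide $[0,1)$ into intervals whose lengths are the probabilities of the values of $Y_B$ given $Z_{<B}$. Choose a uniform point in the interval of the actual value. Given $Z_{<B}$, this point is uniform on $[0,1)$.

Divide $[0,1)$ again according to the product distribution $\bar p^{\otimes s'}$, and let $C$ name the interval containing the point. This gives Part 1.

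By Lemma 6, the first interval has length $\prod_{t\in B}R_t(Y_t)$, and $\mathbf E[-\ln R_0(Y_0)]=h$. So, with probability tending to one, the first interval is longer than $e^{-s(h+\sigma)}$ and the second is shorter than $e^{-s(h+2\sigma)}$.

Guess $Y_B$ to be the word whose interval contains the left end of the interval of $C$. If both length bounds hold and the guess is wrong, the point lies in the leftmost fraction $e^{-s\sigma}$ of the interval of $Y_B$. This has probability $e^{-s\sigma}$. The error probability therefore tends to zero, and Fano's inequality gives Part 2. □

#### 5.4.2 Cycles and Signals

We first define $\widetilde Y$ on consecutive *cycles* $1,2,\ldots$ starting at a fixed time. Randomness comes from i.i.d. uniform variables $\xi_t$ independent of $Z$.

A cycle consists of $n$ *copied* positions, where $\widetilde Y_t=Y_t$, followed by a *gap* of length $g=(K+1)s$. Cut the gap into intervals $B_0,\ldots,B_K$ of length $s$. Apply Lemma 12 to $B_1,\ldots,B_K$, and write the words $C^1,\ldots,C^K$ one after another from the beginning of the gap. Each word uses the variable $\xi_t$ at its own first position.

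Since $s'\le s$, the word $C^i$ is written entirely before $B_i$ begins. The last $b=g-Ks'\ge K(s-s')$ positions of the gap are left for *signals*.

Let $O_j$ be the part of $\widetilde Y$ in cycle $j$ that precedes the signals. Let $D_j$ consist of $O_j$ and the word of $Z$ on the whole cycle. These variables do not depend on the signals, and they extend to a two-sided stationary sequence in $j$. Hence
$$a_j=H(D_j\mid D_1,\ldots,D_{j-1},O_j)\ \longrightarrow\ a=H(D_0\mid D_{<0},O_0).$$
By Lemma 6, the past of $Z$ and the subsequent letters of $Y$ determine the subsequent letters of $X$. The chain rule and Lemma 12 therefore give
$$a\le H(Y_{B_0}\mid Z_{<B_0})+\sum_{i=1}^KH(Y_{B_i}\mid Z_{<B_i},C^i)\le sh+Ks\,\beta(s).$$
This bound does not depend on $n$. Since $s'/s\to\alpha<1$, we can fix $K$ and $s$ so large that, for every $n$,
$$a<2\|v\|^2\,b\,\zeta.\tag{8}$$
Then fix $n>g/\zeta$.

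The signals follow the idea of [Hor63]. At a signal position in cycle $j$, let $\pi$ be the conditional distribution of $(D_1,\ldots,D_j)$ given the letters of $\widetilde Y$ written since the start of cycle 1. Choose a function $\chi$ on the atoms of $\pi$ with values in $[-1,1]$, with mean zero under $\pi$, and equal to $\pm1$ on all atoms but at most one. Such a function is obtained by ordering the atoms and cutting at the median. Draw the signal, using $\xi_t$, from the distribution
$$\bar p+\chi(D_1,\ldots,D_j)\,v.$$
This defines the signals recursively.

**Lemma 13.** *Let $e_j$ be the least error probability in guessing the whole tuple $(D_1,\ldots,D_j)$ from the first $j$ cycles of $\widetilde Y$. Then $\frac1J\sum_{j\le J}e_j<\zeta$ for all large $J$.*

*Proof.* Given the preceding letters, a signal has distribution $\bar p$. Its mutual information with the tuple, given those letters, is
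$$\sum_u\pi(u)\,\mathrm{KL}(\bar p+\chi(u)v\,\|\,\bar p)\ge2\|v\|^2\sum_u\pi(u)\chi(u)^2\ge2\|v\|^2\big(1-\max_u\pi(u)\big).$$
The expectation of the last bracket is the least error probability before this signal, which is at least $e_j$.

Let $\Psi_j$ be the conditional entropy of $(D_1,\ldots,D_j)$ given the first $j$ cycles of $\widetilde Y$, with $\Psi_0=0$. Just before the signals of cycle $j$, the conditional entropy of this tuple is at most $\Psi_{j-1}+a_j$. Hence
$$\Psi_j\le\Psi_{j-1}+a_j-2\|v\|^2b\,e_j.$$
Sum over $j\le J$ and use $\Psi_J\ge0$, $a_j\to a$, and (8). □

The letter of $X$ at a copied position is a function of the past of $Z$ before the cycle and the letters of $Y$ in the cycle up to that position. Fix $r$ so that each of these $n$ functions can be approximated, with error probability below $\zeta$, using only the $r$ preceding cycles of $Z$ in place of its whole past. Finally, fix $J>(r+3)/\zeta$ satisfying Lemma 13.

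#### 5.4.3 The Clock

We must make the construction stationary and let the decoder locate the cycles. Put $F=J(n+g)$. Take a rotation $U$ independent of $(Z,\xi)$, with
$$\frac1{F+3}<\theta<\frac1{F+2},$$
such that $(Z,U,\xi)$ is ergodic.

The number $\tau_t=\lfloor U_t/\theta\rfloor$ runs through $0,1,\ldots,F+1$, sometimes reaches $F+2$, and then returns to 0. Call each such run a *frame*. On the positions $0,\ldots,F-1$ of every frame, carry out cycles $1,\ldots,J$ afresh. On the positions $F$, $F+1$, and $F+2$, draw $\widetilde Y_t$ from $\bar p+v$, $\bar p-v$, and $\bar p$, respectively, using $\xi_t$.

The pair $(X,\widetilde Y)$ is a factor of $(Z,U,\xi)$ and so is ergodic. Given $U$, the cycles of each frame have the law studied in Section 5.4.2. Moreover,
$$\Pr(\widetilde Y_0\ne Y_0)\le g/n+3/J\le2\zeta.$$

*Admissibility.* We check (5). The $\sigma$-algebra $\mathcal F$ contains $U$, and the rest of it depends on the position of time 0.

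- At a copied position, add $Z_{<0}$ and $\xi_{<0}$. The conditional distribution of $\widetilde Y_0$ is $R_0$, which has law $\nu$.
- Inside a word $C^i$, add $Z_{<B_i}$, the variables $\xi_t$ before the word, and the letters of the word before time 0. By Lemma 12 the conditional distribution is $\bar p$.
- At any other position, add the whole of $Z$ and $\xi_{<0}$. The conditional distribution is the one from which the letter is drawn.

In each case $\mathcal F$ contains $X_{<0}$ and $\widetilde Y_{<0}$. For the first two cases, recall that $\widetilde Y$ on a cycle uses no letters of $Z$ beyond the end of that cycle, and that $C^i$ precedes $B_i$.

At each signal position, the conditional distribution lies on the segment in (7) and has mean $\bar p$. The same holds for the position $F+2$, and for the equally probable positions $F$ and $F+1$ taken together. Thus the law of $\Pr(\widetilde Y_0=\cdot\mid\mathcal F)$ is a mixture of profiles $\preceq\nu$, and the pair is admissible.

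*Reading the clock.* The same list shows that
$$\Pr(\widetilde Y_0=\cdot\mid U_0)=\bar p+\big(\mathbf 1\{\tau_0=F\}-\mathbf 1\{\tau_0=F+1\}\big)v.$$
Take $\omega$ with $v(\omega)\ne0$. Then
$$z=\mathbf E\big[\mathbf 1\{\widetilde Y_0=\omega\}e^{-2\pi iU_0}\big]=v(\omega)\big(1-e^{-2\pi i\theta}\big)\int_{F\theta}^{(F+1)\theta}e^{-2\pi iu}\,du\ne0.$$
By the ergodic theorem,
$$\frac1N\sum_{t=1}^N\mathbf 1\{\widetilde Y_{-t}=\omega\}\,e^{2\pi it\theta}\ \longrightarrow\ z\,e^{2\pi iU_0}.$$
Hence $\widetilde Y_{<0}$ determines $U_0$, and with it the frames.

*Decoding.* Except with probability $g/n+(r+3)/J\le2\zeta$, time 0 is a copied position in a cycle $j+1$ with $j\ge r$. In that case, guess $(D_1,\ldots,D_j)$ from the preceding cycles of $\widetilde Y$ in the frame. Then apply the approximation fixed at the end of Section 5.4.2 to this guess and the copied letters up to time 0.

The result differs from $X_0$ with conditional probability at most $e_j+\zeta$. Each cycle number has probability at most $1/J$. By Lemma 13 the total error probability is at most $4\zeta$.

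This proves Proposition 8 and Part 1 of Theorem 3. □

### 5.5 Counting the Altered Symbols

Let $A=\Omega$, and let $Y$ be an on-line decodable recoding with profile $\nu$. Put $P'=\Pr(Y_0=\cdot\mid X_{<0})$. Since $Y_{<0}$ determines $X_{<0}$, we have $P'=\mathbf E[P^Y_0\mid X_{<0}]$. For a normalised game, concavity and (1) give
$$\int H_{\mathfrak G}\,d\nu\le\mathbf EH_{\mathfrak G}(P')\le\mathrm{AC}_{\mathfrak G}(X)+\mathbf E\|P'-P^X_0\|\le\mathrm{AC}_{\mathfrak G}(X)+\Pr(Y_0\ne X_0).$$
So the left-hand side of (4) is at least the right-hand side.

For the converse, take any $\mu\preceq\nu$. Lemma 10 with $Y'=X$ and $\mathcal F_t=\sigma(X_{<t})$ gives an admissible pair whose components differ with probability $\mathrm W(\nu_X,\mu)$. This probability is continuous on $\mathcal J$. By Corollary 9, the left-hand side of (4) is at most $\inf_{\mu\preceq\nu}\mathrm W(\nu_X,\mu)$. The following lemma, proved in Appendix A, completes the proof of Theorem 3.

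**Lemma 14.** *For all profiles $\mu_0$ and $\nu$,*
$$\inf_{\mu\preceq\nu}\mathrm W(\mu_0,\mu)\le\sup_{\mathfrak G}\left(\int H_{\mathfrak G}\,d\nu-\int H_{\mathfrak G}\,d\mu_0\right),$$
*where $\mathfrak G$ ranges over normalised games.*

**Remark 15.** The proof produces measurable encoders and decoders. We make no claim about their computability, nor about attainment of the infimum in (4).

## 6 Predictability and Innovations

### 6.1 Predictability and Dimension

By Section 6 of [KVV14], the dimension and the predictability of [FL05] are expressed through the logarithmic and absolute-loss complexities, and the possible pairs are described by the entropy hull of these two games. Both entropies are symmetric. Proposition 1 and Corollary 4 give the following.

**Corollary 16.** *Let $X$ be an aperiodic source and let $d=h(X)/\ln|\Omega|<1$. Every value of predictability that is possible for a language of dimension $d$ is taken by the typical languages of some on-line decodable recoding of $X$. The same holds for the effective and polynomial-time versions.*

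Thus both bounds of Fortnow and Lutz are attained within the recodings of each such source.

### 6.2 Independent Innovations

**Corollary 17.** *Let $X$ be an aperiodic source, and let $p$ be a non-uniform distribution on $\mathbb Z/M\mathbb Z$ with $H(p)=h(X)$. Then $X$ has an on-line decodable recoding of the form*
$$Y_t=f(Y_{<t})+\eta_t \pmod M,$$
*where $\eta_t$ has distribution $p$ and is independent of $Y_{<t}$.*

*Proof.* Let $\nu$ be uniform on the cyclic shifts of $p$. There are at least two of them, so Theorem 3 applies. Let $f(Y_{<t})$ be the least shift taking $p$ to $P^Y_t$. □

A uniform distribution on $k$ letters is covered by taking $M=k+1$.

The process $\eta$ is an i.i.d. factor of full entropy, as in Sinai's theorem, and $Y$ is a finite generator, as in Krieger's. The corollary obtains the two together, with the former being the innovation sequence of the latter. In particular, every ergodic automorphism of entropy $\ln k$, $k\ge2$, is the natural extension of a uniformly $k$-to-one endomorphism in the sense of [HR02], whether or not it is Bernoulli.

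## Appendix A. Transport and Normalised Games

Lemma 14 is a form of the duality for barycentric transport costs in [GRST17]. We give a direct proof in the language of games.

By the triangle inequality and (1), both sides are 1-Lipschitz in $\mu_0$ with respect to $\mathrm W$. We may therefore assume that $\mu_0=\sum_im_i\delta_{p_i}$ has finite support.

Consider the decompositions $\nu=\sum_im_i\nu_i$ into profiles, and let $q_i$ be the barycentre of $\nu_i$. Then $\sum_im_i\delta_{q_i}\preceq\nu$. Hence the left-hand side is at most
$$\min_{(\nu_i)}\sum_im_i\|q_i-p_i\|=\max_{(u_i)}\ \min_{(\nu_i)}\sum_im_i\langle u_i,q_i-p_i\rangle.$$
Here each $u_i$ ranges over $[0,1]^\Omega$, and we have used the minimax theorem.

For fixed $u_i$, the inner minimum is a transport problem between the weights $m_i$ and $\nu$. By Kantorovich duality it equals the supremum, over real numbers $c_i$, of
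$$\int\min_i\big(\langle u_i,q\rangle+c_i\big)\,\nu(dq)-\sum_im_i\big(\langle u_i,p_i\rangle+c_i\big).\tag{9}$$
Adding a constant to all $c_i$ does not change (9), so we may take $c_i\ge0$.

Consider the normalised game with predictions $i$ and losses $\lambda(\omega,i)=u_i(\omega)+c_i$. The integral in (9) is $\int H_{\mathfrak G}\,d\nu$, and the sum is at least $\int H_{\mathfrak G}\,d\mu_0$. The lemma follows. □
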